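# Optimal Generators and Vector-Valued Gaussian Isoperimetry via Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

We use the Schrödinger Bridge to determine how regular a generator of a given distribution can be. Among all maps that push a standard Gaussian of any dimension to a target $p$ with finite variance, we prove that the Brenier map has the least mean nuclear norm of the Jacobian. The minimum is the maximal correlation $\mathcal M(p)$ of $p$ with a standard Gaussian. For scalar targets this is the Gaussian isoperimetric inequality. For targets on the vertices of a regular simplex it is the Gaussian multi-bubble inequality of Milman and Neeman, which we thereby extend to all Euclidean surface tensions. The proof needs no regularity theory for minimal surfaces. Its key step is that the value of a Schrödinger Bridge problem is concave in the covariance of its Gaussian endpoint. As an application, the least Lipschitz constant needed to generate a finitely supported $p$ within total variation $\varepsilon$ is $(1+o(1))\mathcal M(p)/\varepsilon$, for any number, weights and positions of the modes. For the worst target on a compact set, the constant is the Gaussian width of the set.

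## 1. Introduction

Most deep generative models produce a sample by applying a map $G:\mathbb R^n\to\mathbb R^d$ to Gaussian noise. In a generative adversarial network (GAN) the map is a single network. In a discretized diffusion, such as the two-stage Schrödinger Bridge algorithm of Wang et al. (2021), it is the composition of all the steps, and its input collects all the injected noise. We call any such map a *generator*.

Multimodal targets are difficult for regular generators. Wang et al. (2021) exhibit a mixture of six Gaussians on which a GAN fails, and they relate the failure to the log-Sobolev inequality. The underlying obstruction is isoperimetric. A generator divides the latent space into one cell per mode, and it must move quickly across every interface between cells (Tanielian et al., 2020; Salmona et al., 2022).

The size of this obstruction has been understood only in special cases. For $m$ nearly equidistant modes of equal weight, Issenhuth et al. (2023) use the Gaussian multi-bubble theorem (Milman & Neeman, 2022) to obtain lower and upper bounds that differ by a factor of order $\sqrt m$. They leave general configurations open. In general an interface should be charged in proportion to the distance between the modes it separates, while the multi-bubble theorem charges all interfaces equally.

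We prove the isoperimetric inequality that this problem requires. If $Z$ is a standard Gaussian vector in $\mathbb R^n$ and $G(Z)\sim p$, then
$$
\mathbb E\|\nabla G(Z)\|_*\ \ge\ \mathcal M(p):=\max\big\{\mathbb E\langle \mathbf x,\mathbf z\rangle:\ \mathbf x\sim p,\ \mathbf z\sim\mathcal N(0,I_d)\big\}. \tag{1}
$$
Here $\|\cdot\|_*$ is the sum of the singular values, and the maximum is over couplings. Our contributions are the following.

- **On the geometric side**, we prove (1) and show that it is attained for every $p$ with finite variance. This solves the Gaussian multi-bubble problem for all Euclidean surface tensions and all cell measures. We also prove a stronger noise stability inequality, which is sharp at every noise level.
- **On the methodological side**, we show that the value of the Schrödinger Bridge problem is concave in the Gaussian covariance. A short semigroup argument then gives (1).
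- **For generative learning**, we find the trade-off between Lipschitz constant and total variation error with its exact leading constant. A regularized Brenier map attains it, and extra latent dimensions do not improve it.

## 2. Background

We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$ and for its density. The letters $Z,Z'$ denote independent standard Gaussian vectors of the appropriate dimension. Let $\mathcal P_2(\mathbb R^d)$ be the set of distributions with finite second moment, let $\mathcal W_2$ be the 2-Wasserstein distance, and let $\mathrm{TV}(p,\nu)=\sup_E|p(E)-\nu(E)|$. The quantity $\mathcal M(p)$ does not change when $p$ is translated.

**Theorem 1** (Brenier, 1991). *For $p\in\mathcal P_2(\mathbb R^d)$ there is a convex $\varphi:\mathbb R^d\to\mathbb R$ such that $T=\nabla\varphi$ pushes $\gamma_d$ to $p$. Any such map satisfies $\mathbb E\langle Z,T(Z)\rangle=\mathcal M(p)$.*

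The Brenier map $T$ may jump, so we allow generators of locally bounded variation. Write the distributional derivative of such a map as $DG=A\,|DG|$, with $A$ a matrix field, and define
$$
\mathcal V(G)=\int\|A(z)\|_*\,\gamma_n(z)\,\mathrm d|DG|(z).
$$
For locally Lipschitz $G$ this equals $\mathbb E\|\nabla G(Z)\|_*$.

Let $A_1,\dots,A_m$ partition $\mathbb R^n$ into sets of locally finite perimeter. The Gaussian area of an interface is $a_{ij}=\int_{\partial^*A_i\cap\partial^*A_j}\gamma_n\,\mathrm d\mathcal H^{n-1}$, where $\partial^*$ is the reduced boundary. The derivative of $\sum_i\mathbf x_i1_{A_i}$ is carried by the interfaces. Its density there is the rank-one product of the jump and the unit normal (Ambrosio et al., 2000, Section 4.4). Hence
$$
\mathcal V\Big(\sum_i\mathbf x_i1_{A_i}\Big)=\sum_{i<j}|\mathbf x_i-\mathbf x_j|\,a_{ij}. \tag{2}
$$

**Theorem 2** (Milman & Neeman, 2022). *Let $2\le m\le n+1$. Among partitions with prescribed positive Gaussian measures, $\sum_{i<j}a_{ij}$ is minimized by the Voronoi cells of $m$ equidistant points. Up to null sets there are no other minimizers.*

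We state Theorem 2 for comparison and do not use it.

Next we recall the static Schrödinger Bridge problem (Léonard, 2014). It minimizes $\frac12\mathbb E|\mathbf x-\mathbf z|^2+\tau I(\mathbf x;\mathbf z)$ over couplings of $p$ and $\gamma_d$, where $I$ is mutual information and $\tau>0$ is the variance of the reference Brownian motion.

Let $\Delta_m$ be the probability simplex, with $m\ge2$, and let $\Delta_m^\circ$ be its relative interior. Take $p=\sum_iq_i\delta_{\mathbf x_i}$ with $q\in\Delta_m^\circ$, and let $X$ be the matrix with rows $\mathbf x_i$. A coupling is a map $f:\mathbb R^d\to\Delta_m$ with $\mathbb Ef(Z)=q$. After dropping terms fixed by the marginals, the problem becomes
$$
\max_{f:\ \mathbb Ef(Z)=q}\ \mathbb E\big[\langle f(Z),XZ\rangle+\tau h(f(Z))\big], \tag{3}
$$
where $h$ is the Shannon entropy.

Put $\ell(y)=\tau\log\sum_ie^{y_i/\tau}$. For a positive semidefinite $m\times m$ matrix $\Sigma$, define
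$$
\Psi_\tau(q,\Sigma)=\min_{c\in\mathbb R^m}\big\{\langle c,q\rangle+\mathbb E\,\ell(\xi-c)\big\},\qquad \xi\sim\mathcal N(0,\Sigma). \tag{4}
$$
The value of (3) is $\Psi_\tau(q,XX^\top)$, and the optimal $c$ solves the Schrödinger system $\mathbb E\nabla\ell(\xi-c)=q$ (Lemma 2). At this $c$ we set
$$
H=H(q,\Sigma)=\mathbb E\,\nabla^2\ell(\xi-c).
$$

## 3. Optimal Generators via Schrödinger Bridge

The results of this section build on one another in the order stated. All proofs are in Appendix A.

### 3.1. Concavity in the covariance

The value of (3) is convex in $X$, since it is a maximum of affine functions. As a function of the Gram matrix $XX^\top$, it turns out to be concave.

**Theorem 3.** *For $\tau>0$ and $q\in\Delta_m^\circ$, the function $\Psi_\tau(q,\cdot)$ is concave on the positive semidefinite cone. For all $\Sigma,\Sigma'$ in this cone,*
$$
\Psi_\tau(q,\Sigma')\le\Psi_\tau(q,\Sigma)+\tfrac12\operatorname{tr}\big(H(q,\Sigma)(\Sigma'-\Sigma)\big). \tag{5}
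$$
*Consequently, $\Lambda\mapsto\mathcal W_2^2(p,\mathcal N(0,\Lambda))$ is convex for every $p\in\mathcal P_2(\mathbb R^d)$.*

The Schrödinger Bridge replaces the cells of a partition by smooth softmax weights. For these weights, concavity reduces to a Poincaré inequality (Lemma 1) whose curvature term is a sum of squares.

### 3.2. Vector-valued Gaussian isoperimetry

Suppose that we keep part of the latent noise and resample the rest. The next theorem gives the least variability that remains in the output.

**Theorem 4.** *Let $G\in L^2(\gamma_n;\mathbb R^d)$ have law $p$. For $0<\rho<1$, let $\mu_z$ be the law of $G(\rho z+\sqrt{1-\rho^2}\,Z')$. Then*
$$
\mathbb E\,\mathcal M(\mu_Z)\ \ge\ \sqrt{1-\rho^2}\ \mathcal M(p).
$$
*Equality holds when $G$ is the Brenier map of $p$.*

Letting $\rho\to1$ gives our main result.

**Theorem 5.** *Let $n,d\ge1$ and $p\in\mathcal P_2(\mathbb R^d)$. Every $G:\mathbb R^n\to\mathbb R^d$ of locally bounded variation with $G_\#\gamma_n=p$ satisfies*
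$$
\mathcal V(G)\ \ge\ \mathcal M(p)=\mathcal V(T),
$$
*where $T$ is the Brenier map of $p$.*

The Brenier map is defined by minimizing displacement, with no reference to derivatives. Theorem 5 says that it also minimizes this measure of sensitivity to the noise, even among samplers that use many more Gaussian variables.

**Corollary 1.** *Let $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ be distinct and let $q\in\Delta_m^\circ$. Every partition of $\mathbb R^n$ into sets of locally finite perimeter with $\gamma_n(A_i)=q_i$ satisfies*
$$
\sum_{i<j}|\mathbf x_i-\mathbf x_j|\,a_{ij}\ \ge\ \mathcal M\Big(\sum_iq_i\delta_{\mathbf x_i}\Big).
$$
*For $n\ge d$, equality holds for the cells $T^{-1}(\mathbf x_i)\times\mathbb R^{n-d}$.*

This is Theorem 5 combined with (2). The cells $T^{-1}(\mathbf x_i)$ form a power diagram: for suitable constants $c_i$, cell $i$ is the set where $\langle\mathbf x_i,z\rangle-c_i$ is largest. If the $\mathbf x_i$ are the vertices of a regular simplex in $\mathbb R^{m-1}$, this is a translate of their Voronoi diagram, and we recover the minimality statement of Theorem 2.

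### 3.3. The least Lipschitz constant

We obtain a Lipschitz generator from the Moreau envelope of the Brenier potential:
$$
J(z)=\arg\min_y\Big\{\varphi(y)+\frac L2|y-z|^2\Big\},\qquad G_L(z)=L\,(z-J(z)). \tag{6}
$$
For a finitely supported target, this moves cell $i$ by $\mathbf x_i/L$ and interpolates across the resulting gaps.

**Theorem 6.** *For every $p\in\mathcal P_2(\mathbb R^d)$ and $L>0$ there is an $L$-Lipschitz $G:\mathbb R^d\to\mathbb R^d$ with*
$$
\mathbb D_{\mathrm{KL}}(p\,\|\,G_\#\gamma_d)\le\frac{\mathcal M(p)}L+\frac{\operatorname{tr}\operatorname{Cov}(p)}{2L^2}.
$$
*If the support of $p$ has diameter at most $R$, there is also one with*
$$
\mathrm{TV}(p,G_\#\gamma_d)\le\frac{\mathcal M(p)}L+\frac{R^2}{2L^2}.
$$

Let $L^*(p,\varepsilon)$ be the infimum of the Lipschitz constants of all generators, in all latent dimensions, whose law is within total variation $\varepsilon$ of $p$. Let $w(K)=\mathbb E\sup_{\mathbf x\in K}\langle\mathbf x,Z\rangle$ be the Gaussian width of $K$.

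**Theorem 7.** *Let $p$ have finite support of diameter at most $R$ in $\mathbb R^d$. For $0<\varepsilon<1$,*
$$
\mathcal M(p)-5dR\,\varepsilon^{1/6}\ \le\ \varepsilon\,L^*(p,\varepsilon)\ \le\ \mathcal M(p)+R\sqrt\varepsilon. \tag{7}
$$
*For every nonempty compact $K\subset\mathbb R^d$,*
$$
\lim_{\varepsilon\to0}\ \varepsilon\sup_{p:\ p(K)=1}L^*(p,\varepsilon)=w(K).
$$

The error terms in (7) do not depend on the latent dimension, or on the number, weights or separation of the modes. The lower bound needs some restriction on $p$, since many continuous targets have exact Lipschitz generators.

## 4. Related Work

For $d=1$, Theorem 5 is equivalent through the coarea formula to the Gaussian isoperimetric inequality (Borell, 1975; Sudakov & Tsirelson, 1978). Milman & Neeman (2022) treat equal surface tensions using the existence and regularity theory of minimizing clusters. To our knowledge, neither the case of general Euclidean tensions nor inequality (1) for general targets was known. We do not recover their uniqueness statement.

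For two-point targets, Theorem 4 follows from Borell (1985). The usual notion of noise stability for partitions is the probability that two correlated points fall in the same cell. It is the subject of the standard simplex conjecture (Isaksson & Mossel, 2012), and simplicial partitions fail to optimize it when the measures are unequal (Heilman et al., 2016). Theorem 4 uses a different functional, for which they are optimal at all measures. We make no claim about that conjecture.

Our proof borrows several ideas. The semigroup step follows the pattern of Bakry & Ledoux (1996), with $\mathcal M$ in place of the Gaussian isoperimetric profile. Lemma 1 is an instance of the Brascamp–Lieb inequality for matrix-valued weights (Raufi, 2013; Cordero-Erausquin, 2019). The weight here is the Fubini–Study metric in logarithmic coordinates, whose Nakano semipositivity is classical. We give a direct proof, with a density argument taken from Cordero-Erausquin et al. (2004). Milman & Xu (2025) use a Brascamp–Lieb inequality on partitions to prove that standard bubbles are stable, which is a local property. Our new step is to read such a local inequality as concavity on the convex cone of covariances, where it becomes global.

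Lipschitz maps that transport the Gaussian exactly are known under log-concavity and related conditions (Caffarelli, 2000; Mikulincer & Shenfeld, 2022; Dai et al., 2023; Gwóźdź, 2026). For separated Gaussian mixtures their constants must be exponentially large (Salmona et al., 2022). Theorem 6 allows a small error and needs no condition on the shape of the target. Lower bounds on the error of Lipschitz generators appear in Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023). We compare with the last of these below.

## 5. Examples

### 5.1. Six modes in the plane

Following the example of Wang et al. (2021), place six equally weighted modes of variance $0.01$ evenly on a circle of radius $5$. There is a line through the origin that bisects the mass and stays at distance at least $2.5$ from every mode. The Gaussian isoperimetric inequality then shows that an exact generator needs $L\ge0.1\,e^{312.5}>10^{134}$.

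For the uniform law on the six centers, the Brenier cells are six sectors. There are six interfaces, each with tension $5$ and Gaussian length $1/(2\sqrt{2\pi})$. So $\mathcal M=15/\sqrt{2\pi}\approx5.98$, and Theorem 6 gives error below $0.01$ at $L=610$. Adding $0.1Z'$ to the output generates the mixture within the same error, with Lipschitz constant below $611$.

More generally, Lipschitz images of a Gaussian satisfy the log-Sobolev inequality. Every compactly supported target is therefore within total variation $\varepsilon$ of a law whose log-Sobolev constant is $O(w(K)^2/\varepsilon^2)$, where $K$ is its support. Here we used $\operatorname{diam}K\le\sqrt{2\pi}\,w(K)$.

### 5.2. Equidistant modes

Take $m$ point modes of equal weight at mutual distance $r$, and consider generators that give them equal mass. For the least mass that falls outside the modes, the bounds of Issenhuth et al. (2023) for large $L$ have the form
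$$
e^{-3/2}\,\frac rL\sqrt{\log m}\qquad\text{and}\qquad\frac rL\sqrt{m\log(Cm)}.
$$
The generator (6) is symmetric in this case, and Theorem 7 shows that the least mass is
$$
(1+o(1))\,\frac r{\sqrt2\,L}\ \mathbb E\max_{i\le m}Z_i\qquad\text{as }L\to\infty.
$$
The coefficient of $r/L$ is asymptotic to $\sqrt{\log m}$ as $m\to\infty$.

## 6. Conclusion

We have shown that the value of the Schrödinger Bridge problem is concave in the covariance of its Gaussian endpoint. This yields a sharp Gaussian isoperimetric inequality for vector-valued maps, in which Brenier maps take the place of half-spaces. The inequality solves the multi-bubble problem with Euclidean tensions and determines the leading-order error of Lipschitz generators on finitely supported targets. The results concern what a generator can represent, and do not address training. Classifying the equality cases in Theorem 5 is left open.

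## A. Proofs

Lemmas 1–3 are stated and proved in Section A.6. They do not depend on Theorems 3–7. We write $V=\{v\in\mathbb R^m:\sum_iv_i=0\}$, and $H^{-1}$ denotes the inverse of $H$ on $V$.

For $t>0$, put $\rho=e^{-t}$ and $s=\sqrt{1-\rho^2}$. The Ornstein–Uhlenbeck semigroup is $P_tf(z)=\mathbb Ef(\rho z+sZ')$. For bounded measurable $f$,
$$
\nabla P_tf(z)=\frac\rho s\,\mathbb E\big[f(\rho z+sZ')\,Z'^\top\big]. \tag{8}
$$

### A.1. Proof of Theorem 3

Write $\Psi=\Psi_\tau(q,\cdot)$. By continuity (Lemma 2), concavity follows if $D^2\Psi(\Sigma)[N,N]\le0$ for every positive definite $\Sigma$ and every symmetric $N$.

Set $X=\Sigma^{1/2}$ and $Y=\frac12NX^{-1}$, so that
$$
(X+rY)(X+rY)^\top=\Sigma+rN+r^2YY^\top.
$$
Let $\psi(r)$ be the value of $\Psi$ at this matrix. Since $D\Psi(\Sigma)=\frac12H$ by Lemma 2,
$$
\psi''(0)=D^2\Psi(\Sigma)[N,N]+\operatorname{tr}(HYY^\top). \tag{9}
$$

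Let $c$ be optimal at $\Sigma$. For any $a\in\mathbb R^m$, using $c+ra$ in (4) gives
$$
\psi(r)\le\langle c+ra,q\rangle+\mathbb E\,\ell\big(XZ-c+r(YZ-a)\big),
$$
with equality at $r=0$. So $\psi''(0)$ is at most the second derivative of the right side at $0$.

Put $\boldsymbol\pi(z)=\nabla\ell(Xz-c)\in\Delta_m^\circ$, and regard $v\in\mathbb R^m$ as a function on $\{1,\dots,m\}$. Then $v^\top\nabla^2\ell(Xz-c)\,v=\tau^{-1}\operatorname{Var}_{\boldsymbol\pi(z)}(v)$. Lemma 1 with $g(z)=Yz$ gives
$$
\psi''(0)\le\frac1\tau\min_a\mathbb E\operatorname{Var}_{\boldsymbol\pi(Z)}(YZ-a)
\le\frac1\tau\sum_k\mathbb E\operatorname{Var}_{\boldsymbol\pi(Z)}(Ye_k)=\operatorname{tr}(HYY^\top).
$$
Together with (9), this proves concavity.

Now let $\Sigma,\Sigma'$ be positive semidefinite, and let $c$ be optimal at $\Sigma$. For $0<r<1$, put $\Sigma_r=\Sigma+r(\Sigma'-\Sigma)$ and let $\xi_r\sim\mathcal N(0,\Sigma_r)$. By concavity and (4),
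$$
\Psi(\Sigma')-\Psi(\Sigma)\le\frac{\Psi(\Sigma_r)-\Psi(\Sigma)}r\le\frac{\mathbb E\ell(\xi_r-c)-\mathbb E\ell(\xi_0-c)}r.
$$
The Gaussian interpolation formula states that
$$
\frac{\mathrm d}{\mathrm dr}\mathbb E\ell(\xi_r-c)=\tfrac12\operatorname{tr}\big((\Sigma'-\Sigma)\,\mathbb E\nabla^2\ell(\xi_r-c)\big).
$$
Letting $r\to0$ gives (5).

Finally, let $p=\sum_iq_i\delta_{\mathbf x_i}$, and let $X$ now be the matrix with rows $\mathbf x_i$. By Lemma 2(ii),
$$
\mathcal W_2^2(p,\mathcal N(0,\Lambda))=\sum_iq_i|\mathbf x_i|^2+\operatorname{tr}\Lambda-2\lim_{\tau\to0}\Psi_\tau(q,X\Lambda X^\top),
$$
which is convex in $\Lambda$. Every $p\in\mathcal P_2(\mathbb R^d)$ is a $\mathcal W_2$-limit of such distributions. ∎

### A.2. Proof of Theorem 4

**Step 1: a bound on first moments.** Fix $\Sigma$ and $\tau$. Let $f:\mathbb R^n\to\Delta_m$ be measurable with $q=\mathbb Ef(Z)\in\Delta_m^\circ$. Put $B=\mathbb E[f(Z)Z^\top]$, whose columns lie in $V$, and $H=H(q,\Sigma)$. We claim that
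$$
\operatorname{tr}(B^\top H^{-1}B)\le\Psi_\tau(q,\Sigma)+\tau\log m. \tag{10}
$$

Let $Y=H^{-1}B$, and denote the left side of (10) by $\kappa$. Then $\kappa=\mathbb E\langle f(Z),YZ\rangle=\operatorname{tr}(HYY^\top)$. By Lemma 2(ii) and (5),
$$
\kappa\le\Psi_\tau(q,YY^\top)\le\Psi_\tau(q,\Sigma)+\tfrac12\kappa-\tfrac12\operatorname{tr}(H\Sigma).
$$
Thus $\kappa\le2\Psi_\tau(q,\Sigma)-\operatorname{tr}(H\Sigma)$, and Lemma 2(iii) gives (10).

**Step 2: generators with finitely many values.** Suppose that $G$ takes the distinct values $\mathbf x_1,\dots,\mathbf x_m$ with probabilities $\bar q\in\Delta_m^\circ$. The case $m=1$ is trivial. Let $X$ have rows $\mathbf x_i$, and put $\Sigma=XX^\top$. For $0<\eta<1$, define
$$
f=(1-\eta)\big(1_{\{G=\mathbf x_i\}}\big)_{i\le m}+\eta\bar q,\qquad f_t=P_tf,\qquad u(t)=\mathbb E\,\Psi_\tau(f_t(Z),\Sigma)+\tau\log m.
$$

All values of $f_t$ lie in a fixed compact subset of $\Delta_m^\circ$. Its spatial derivatives are bounded, locally uniformly in $t>0$. So we may differentiate $u$ using $\partial_tf_t=(\Delta-z\cdot\nabla)f_t$ and integrate by parts. The Hessian of $\Psi_\tau$ in $q$ is $-H^{-1}$, so
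$$
u'(t)=\mathbb E\operatorname{tr}\big(\nabla f_t^\top\,H(f_t,\Sigma)^{-1}\,\nabla f_t\big).
$$

For each $z$, apply (10) to the function $f(\rho z+s\,\cdot)$, whose mean is $f_t(z)$. By (8),
$$
u'(t)\le\frac{\rho^2}{s^2}\,u(t).
$$
Since $\frac{\mathrm d}{\mathrm dt}\log s=\rho^2/s^2$, the ratio $u/s$ is nonincreasing. As $t\to\infty$, we have $f_t\to\bar q$ pointwise and $s\to1$. Therefore
$$
u(t)\ge s\,\big(\Psi_\tau(\bar q,\Sigma)+\tau\log m\big).
$$
Let $\tau\to0$. Lemma 2(ii) gives $\mathbb E\,\mathcal M((1-\eta)\mu_Z+\eta p)\ge s\,\mathcal M(p)$. Then let $\eta\to0$, using Lemma 3.

**Step 3: general generators.** Choose maps $G_k$ with finitely many values such that $G_k\to G$ in $L^2(\gamma_n)$. Note that $\rho Z+sZ'\sim\gamma_n$. By Lemma 3, replacing $G$ with $G_k$ changes each of $\mathbb E\mathcal M(\mu_Z)$ and $\mathcal M(p)$ by at most $\sqrt d\,\|G-G_k\|_{L^2(\gamma_n)}$. The inequality passes to the limit.

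**Step 4: equality.** For fixed $z$, the map $y\mapsto T(\rho z+sy)$ is the gradient of a convex function. Put $W=\rho Z+sZ'$, so that $\mathbb E[Z'\mid W]=sW$. Theorem 1 gives
$$
\mathbb E\,\mathcal M(\mu_Z)=\mathbb E\langle Z',T(W)\rangle=s\,\mathbb E\langle W,T(W)\rangle=s\,\mathcal M(p).
$$
∎

### A.3. Proof of Theorem 5

We prove $\mathcal M(G_\#\gamma_n)\le\mathcal V(G)$ for successively larger classes of $G\in L^2(\gamma_n)$. We may assume that $\mathcal V(G)<\infty$. Fix cutoffs $\chi_k\in C_c^\infty$ with $0\le\chi_k\uparrow1$ and $\|\nabla\chi_k\|_\infty\to0$.

First let $G\in C_c^\infty$. Uniformly in $z$,
$$
G(\rho z+sZ')=G(\rho z)+s\nabla G(\rho z)Z'+O(s^2|Z'|^2).
$$
Lemma 3 gives $\mathcal M(\mu_z)\le s\|\nabla G(\rho z)\|_*+O(s^2)$. Insert this into Theorem 4, divide by $s$, and let $s\to0$.

Next let $G$ be smooth. Then $\chi_kG\to G$ in $L^2(\gamma_n)$, and
$$
\mathcal V(\chi_kG)\le\mathcal V(G)+\|\nabla\chi_k\|_\infty\,\mathbb E|G(Z)|.
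$$
The inequality for $G$ follows from the first case and Lemma 3.

Finally, let $G$ have locally bounded variation, and let $k_t(z,\cdot)$ be the density of $\mathcal N(\rho z,s^2I)$. Since $s<1$, this density and its gradient are bounded by a multiple of $\gamma_n$ for each fixed $z$. Integration by parts therefore gives
$$
\nabla P_tG(z)=\rho\int k_t(z,y)\,\mathrm dDG(y).
$$
Since $\int k_t(z,y)\gamma_n(z)\,\mathrm dz=\gamma_n(y)$, the triangle inequality yields $\mathcal V(P_tG)\le\mathcal V(G)$. The map $P_tG$ is smooth and converges to $G$ in $L^2(\gamma_n)$ as $t\to0$. The second case and Lemma 3 complete the proof of the inequality.

For $T=\nabla\varphi$, the derivative $DT$ is a locally finite measure with values in the symmetric positive semidefinite matrices. On these matrices the nuclear norm is the trace. Hence
$$
\mathcal V(T)=\lim_k\int\chi_k\gamma_d\,\mathrm d(\operatorname{div}T)=\lim_k\mathbb E\big\langle\chi_k(Z)Z-\nabla\chi_k(Z),\,T(Z)\big\rangle=\mathcal M(p).
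$$
∎

### A.4. Proof of Theorem 6

We use the standard properties of the proximal map in (6) (Moreau, 1965). Both $J$ and $I-J$ are 1-Lipschitz, and $J(z)=y$ if and only if $z\in y+\partial\varphi(y)/L$. In particular, $G_L$ is $L$-Lipschitz and $J$ is onto. If $\varphi$ is differentiable at $y$, then the only preimage of $y$ under $J$ is $z=y+T(y)/L$, and $G_L(z)=T(y)$.

A 1-Lipschitz map of $\mathbb R^d$ does not increase volume. Since $J$ is onto, the image of Lebesgue measure under $J$ dominates Lebesgue measure.

Let $\nu=(G_L)_\#\gamma_d$. Given a Borel set $E$, let $E'$ be the set of differentiability points $y$ with $T(y)\in E$. Then
$$
\nu(E)\ge\gamma_d(J^{-1}E')\ge\int_{E'}\gamma_d\big(y+T(y)/L\big)\,\mathrm dy=\mathbb E\big[1_E(T(Z))\,e^{-\zeta}\big], \tag{11}
$$
where
$$
\zeta=\frac{\langle Z,T(Z)\rangle}L+\frac{|T(Z)|^2}{2L^2}.
$$

We may translate $p$ before the construction and translate the output back afterwards. For the first bound, translate $p$ to have mean zero. By (11), $\nu\ge\beta p$, where $\beta(\mathbf x)=\mathbb E[e^{-\zeta}\mid T(Z)=\mathbf x]>0$. Jensen's inequality gives
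$$
\mathbb D_{\mathrm{KL}}(p\|\nu)\le-\int\log\beta\,\mathrm dp\le\mathbb E\zeta=\frac{\mathcal M(p)}L+\frac{\operatorname{tr}\operatorname{Cov}(p)}{2L^2}.
$$

For the second bound, translate $p$ so that $0\in\partial\varphi(0)$. Every subgradient of $\varphi$ lies in the closed convex hull of the support of $p$, so $|T|\le R$. Monotonicity of $\partial\varphi$ gives $\langle z,T(z)\rangle\ge0$, so $\zeta\ge0$. By (11),
$$
\mathrm{TV}(p,\nu)\le\mathbb E(1-e^{-\zeta})\le\mathbb E\zeta\le\frac{\mathcal M(p)}L+\frac{R^2}{2L^2}.
$$
∎

### A.5. Proof of Theorem 7

The case $R=0$ is trivial. For the upper bound, put $a=\mathcal M(p)/\varepsilon$, $b=R/\sqrt\varepsilon$ and $L=a+b$. The error in Theorem 6 is at most $\varepsilon(a/L+b^2/L^2)\le\varepsilon$. This argument applies to every $p$ whose support has diameter at most $R$.

For the lower bound, let $G:\mathbb R^n\to\mathbb R^d$ be $L$-Lipschitz, with $L>0$ and $\mathrm{TV}(p,G_\#\gamma_n)\le\varepsilon$. Applying Theorem 5 directly to $G$ would lose a factor $d$ between the nuclear and operator norms. We apply it to $P_tG$ instead.

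**Step 1: reductions.** Let $K_0=\{\mathbf x_1,\dots,\mathbf x_m\}$ be the support of $p$. Projecting the output onto the convex hull of $K_0$ increases neither the Lipschitz constant nor the error. So we assume that $G$ takes values in this hull. Since $\mathcal M(p)\le\sqrt d\,R$, we may also assume that $L\varepsilon\le\sqrt d\,R$.

The set $A=G^{-1}(K_0)$ has measure at least $1-\varepsilon$, and $\nabla G=0$ almost everywhere on it. Thus $\mathbb E\|\nabla G\|_F\le\sqrt d\,L\varepsilon$, where $\|\cdot\|_F$ is the Frobenius norm.

Along the path $\theta\mapsto Z\cos\theta+Z'\sin\theta$, position and velocity are independent standard Gaussians. Integrating up to $\theta=\arcsin s\le2s$ gives
$$
\mathbb E|G(\rho Z+sZ')-G(Z)|\le2s\,\mathbb E\|\nabla G\|_F.
$$
This holds for smooth Lipschitz maps, and hence for $G$ by mollification. Therefore
$$
v:=\mathbb E|G(\rho Z+sZ')-G(Z)|^2\le2sR\sqrt d\,L\varepsilon\le2sdR^2. \tag{12}
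$$

**Step 2: translating the cells.** Fix $z$ and define
$$
g(y)=G(\rho z+sy)-G(z),\qquad E_i=\{y:G(\rho z+sy)=\mathbf x_i\},\qquad E=\bigcup_iE_i.
$$
Put $\alpha(z)=1-\gamma_n(E)$, so that $\mathbb E\alpha(Z)\le\varepsilon$.

Let $U$ be an $n\times d$ matrix of operator norm at most 1, and let $\lambda>Ls$. The map $y\mapsto y-Ug(y)/\lambda$ is injective, because $Ug/\lambda$ is a strict contraction. It acts on each $E_i$ as a translation. The translated sets are disjoint, so their Gaussian measures sum to at most 1:
$$
\mathbb E\Big[1_E(Z')\exp\Big(\frac{\langle Z',Ug(Z')\rangle}\lambda-\frac{|Ug(Z')|^2}{2\lambda^2}\Big)\Big]\le1.
$$
Using $e^x\ge1+x$ and letting $\lambda\downarrow Ls$, we get
$$
\mathbb E\big[1_E(Z')\langle Z',Ug(Z')\rangle\big]\le Ls\,\alpha(z)+\frac{\mathbb E|g(Z')|^2}{2Ls}.
$$
The contribution of the complement of $E$ is at most $R\sqrt{d\,\alpha(z)}$, because $|g|\le R$ and $\mathbb E|U^\top Z'|^2\le d$.

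The supremum over $U$ of $\mathbb E\langle Z',Ug(Z')\rangle$ is $\|\mathbb E[g(Z')Z'^\top]\|_*$. Use (8), average over $z$, and apply the first bound in (12):
$$
\mathcal V(P_tG)\le L\varepsilon+\frac v{2Ls^2}+\frac{R\sqrt{d\varepsilon}}s\le L\varepsilon+\frac{2R\sqrt{d\varepsilon}}s. \tag{13}
$$

**Step 3: conclusion.** We have $\mathcal W_2(p,G_\#\gamma_n)\le R\sqrt\varepsilon$ and $\|P_tG-G\|_{L^2(\gamma_n)}\le\sqrt v$. Theorem 5, Lemma 3, (12) and (13) give
$$
\mathcal M(p)\le L\varepsilon+\frac{2R\sqrt{d\varepsilon}}s+R\sqrt{d\varepsilon}+dR\sqrt{2s}.
$$
With $s=\varepsilon^{1/3}$, the last three terms sum to at most $5dR\varepsilon^{1/6}$. This proves (7).

Every $p$ on $K$ satisfies $\mathcal M(p)\le w(K)$. For a finite $K_0\subset K$, the law of a maximizer of $\langle\mathbf x,Z\rangle$ over $K_0$ has $\mathcal M=w(K_0)$. Since $w(K)=\sup_{K_0}w(K_0)$, the stated limit follows from the two bounds above. ∎

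### A.6. Additional Lemmas

**Lemma 1.** *Let $b_0,\dots,b_n\in\mathbb R^m$, and let $\boldsymbol\pi(z)\in\Delta_m^\circ$ have entries $\pi_i(z)\propto\exp\big(b_0(i)+\sum_kz_kb_k(i)\big)$. For every smooth $g:\mathbb R^n\to\mathbb R^m$ with bounded gradient,*
$$
\min_{a\in\mathbb R^m}\mathbb E\operatorname{Var}_{\boldsymbol\pi(Z)}\big(g(Z)-a\big)\le\sum_{k=1}^n\mathbb E\operatorname{Var}_{\boldsymbol\pi(Z)}\big(\partial_kg(Z)\big).
$$

**Proof.** The covariance $C_z(u,v)$ under $\boldsymbol\pi(z)$ is an inner product on $Q=\mathbb R^m/\mathbb R\mathbf 1$. Let $\mathscr H$ be the Hilbert space of $Q$-valued functions with inner product
$$
(u,v)=\int C_z(u(z),v(z))\,\mathrm d\gamma_n(z).
$$
Write $\bar u=u-\langle\boldsymbol\pi(z),u\rangle\mathbf 1$. Products of vectors are taken entrywise.

We have $\partial_k\pi_i=\pi_i\bar b_k(i)$. For constant vectors $u,v$, it follows that
$$
\partial_k\bar u=-C_z(b_k,u)\mathbf 1,\qquad\partial_kC_z(u,v)=C_z(u,\bar b_k\bar v).
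$$
By the second identity, the formal adjoint of $\partial_k$ in $\mathscr H$ is
$$
\partial_k^*v=-\partial_kv+z_kv-\bar b_k\bar v.
$$
By the first identity, the following holds in $Q$:
$$
\partial_j\partial_k^*v-\partial_k^*\partial_jv=\delta_{jk}v+C_z(b_j,b_k)\,v+C_z(b_j,v)\,b_k.
$$

Put $\mathcal L=\sum_k\partial_k^*\partial_k$. For $v\in C_c^\infty(\mathbb R^n;Q)$ and $v_k=\partial_kv$, we obtain
$$
\|\mathcal Lv\|^2=\sum_{j,k}(v_j,\partial_j\partial_k^*v_k)=\sum_{j,k}\|\partial_j\partial_kv\|^2+\sum_k\|v_k\|^2+\int\mathcal R\,\mathrm d\gamma_n,
$$
where
$$
\mathcal R=\sum_{j,k}\big[C_z(b_j,b_k)\,C_z(v_j,v_k)+C_z(b_j,v_k)\,C_z(v_j,b_k)\big].
$$
Set $\Theta(i,i')=\sum_j\bar b_j(i)\,\bar v_j(i')$. Expanding the square shows that
$$
\mathcal R=\frac12\sum_{i,i'}\pi_i\pi_{i'}\big(\Theta(i,i')+\Theta(i',i)\big)^2\ge0.
$$
Writing $\|\nabla v\|^2=\sum_k\|\partial_kv\|^2$, we conclude that
$$
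\|\nabla v\|\le\|\mathcal Lv\|. \tag{14}
$$

Next, suppose that $u\in\mathscr H$ is orthogonal to $\mathcal L(C_c^\infty)$. Then $\mathcal Lu=0$ in the sense of distributions. The operator $\mathcal L$ has smooth coefficients and principal part $-\Delta$, so $u$ is smooth. For a scalar cutoff $\chi\in C_c^\infty$,
$$
0=(\mathcal Lu,\chi^2u)=\|\nabla(\chi u)\|^2-\int|\nabla\chi|^2\,C_z(u,u)\,\mathrm d\gamma_n.
$$
Take cutoffs that equal 1 on growing balls and satisfy $\|\nabla\chi\|_\infty\to0$. This shows that $u$ is constant. So the closure of $\mathcal L(C_c^\infty)$ contains every element of $\mathscr H$ that is orthogonal to the constants.

Let $a$ be the orthogonal projection of $g$ onto the constants. For $v\in C_c^\infty$, (14) gives
$$
(g-a,\mathcal Lv)=\sum_k(\partial_kg,\partial_kv)\le\|\nabla g\|\,\|\mathcal Lv\|.
$$
Letting $\mathcal Lv\to g-a$ yields $\|g-a\|\le\|\nabla g\|$, which is the claim. ∎

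**Lemma 2.** *Let $q\in\Delta_m^\circ$ and let $\Sigma$ be positive semidefinite.*

*(i) Problem (4) has a unique minimizer $c\in V$, and $H$ is positive definite on $V$. The function $\Psi_\tau$ is smooth in $q$, with Hessian $-H^{-1}$ on $V$. It is continuous in $\Sigma$. On positive definite $\Sigma$ it is smooth, with gradient $\frac12H$.*

*(ii) If $\Sigma=XX^\top$, where $X$ has rows $\mathbf x_i$ of any dimension, then $\Psi_\tau(q,\Sigma)$ is the value of (3). In particular,*
$$
0\le\Psi_\tau(q,\Sigma)-\mathcal M\Big(\sum_iq_i\delta_{\mathbf x_i}\Big)\le\tau\log m.
$$

*(iii) $\operatorname{tr}(H\Sigma)\ge\Psi_\tau(q,\Sigma)-\tau\log m$.*

**Proof.** (i) The objective in (4) is unchanged when a multiple of $\mathbf 1$ is added to $c$. It is smooth in $c$, because all derivatives of $\ell$ of positive order are bounded. Its Hessian is positive definite on $V$, because the entries of $\nabla\ell$ are positive. It is bounded below by
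$$
\langle c,q\rangle-\min_ic_i\ge(\min_iq_i)(\max_ic_i-\min_ic_i).
$$
So it has a unique minimizer in $V$, characterized by $\mathbb E\nabla\ell(\xi-c)=q$.

The implicit function theorem gives the stated smoothness, and differentiating this equation in $q$ gives $-H\,\mathrm dc=\mathrm dq$. The envelope theorem gives $\nabla_q\Psi_\tau=c$. Together with the Gaussian interpolation formula, it also gives $\nabla_\Sigma\Psi_\tau=\frac12H$. Continuity in $\Sigma$ holds because $\ell$ is Lipschitz and $\Sigma\mapsto\Sigma^{1/2}$ is continuous.

(ii) For $f\in\Delta_m$ we have $\langle f,y\rangle+\tau h(f)\le\ell(y)$, with equality at $f=\nabla\ell(y)$. Take $y=XZ-c$ and average. This shows that every feasible $f$ in (3) has value at most $\Psi_\tau$. The map $\boldsymbol\pi(z)=\nabla\ell(Xz-c)$ is feasible and attains this value. The last assertion follows from $0\le h\le\log m$.

(iii) Gaussian integration by parts gives $\operatorname{tr}(H\Sigma)=\mathbb E\langle\boldsymbol\pi(Z),XZ\rangle$. By (ii), this equals $\Psi_\tau(q,\Sigma)-\tau\,\mathbb Eh(\boldsymbol\pi(Z))$. ∎

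**Lemma 3.** *For $p,p'\in\mathcal P_2(\mathbb R^d)$, we have $|\mathcal M(p)-\mathcal M(p')|\le\sqrt d\,\mathcal W_2(p,p')$. For $b\in\mathbb R^d$ and a $d\times n$ matrix $A$, we have $\mathcal M(\mathrm{Law}(b+AZ))\le\|A\|_*$.*

**Proof.** Glue an optimal coupling $(\mathbf z,\mathbf x)$ for $\mathcal M(p)$ to an optimal coupling $(\mathbf x,\mathbf x')$ for $\mathcal W_2(p,p')$. The Cauchy–Schwarz inequality gives $\mathbb E\langle\mathbf z,\mathbf x-\mathbf x'\rangle\le\sqrt d\,\mathcal W_2(p,p')$. The first claim follows by symmetry.

For any coupling of $Z$ with $\mathbf z\sim\gamma_d$, the matrix $\mathbb E[Z\mathbf z^\top]$ has operator norm at most 1. So $\mathbb E\langle\mathbf z,b+AZ\rangle=\operatorname{tr}(A\,\mathbb E[Z\mathbf z^\top])\le\|A\|_*$. ∎
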